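# A short proof of the convergence of some interior point continuous trajectories for convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Liao and Sun determined the limit of a weighted primal-dual path-following trajectory, with exponents $\gamma_1,\gamma_2>0$, for linearly constrained programs with a $C^3$ convex objective. From any strictly feasible primal-dual point, the dual slack converges to a weighted analytic center of the dual optimal set. The primal variable converges to a weighted analytic center of the primal optimal set if $\gamma_1<\gamma_2$, if $\gamma_1=\gamma_2$ and strict complementarity holds, or if the objective is analytic. We give a short, self-contained proof of this theorem, including the global existence of the trajectory. A single first-order lemma identifies all the limits. Under the same three alternatives for primal convergence, the argument also proves their theorems on the affine scaling trajectory and, when the primal optimal set is nonempty and bounded, on the weighted central path family.

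**Keywords:** continuous trajectory, analytic center, interior point method, convex programming

**AMS Subject Classification:** 90C25, 90C51, 34D05

## 1. Introduction

Let $f\in C^3(R^n)$ be convex, let $A\in R^{m\times n}$ have full row rank, and let $b\in R^m$. We study the problem

$$\min\ f(x)\quad\text{s.t.}\quad Ax=b,\ x\ge 0, \tag{P}$$

together with its Wolfe dual

$$\max\ L(x,y,z)=f(x)-\nabla f(x)^Tx+b^Ty\quad\text{s.t.}\quad A^Ty+z=\nabla f(x),\ z\ge0. \tag{D}$$

Put

$$\begin{aligned}
\mathcal P^+&=\{x\mid Ax=b,\ x\ge0\},\\
\mathcal F^0&=\{(x,y,z)\mid Ax=b,\ A^Ty+z=\nabla f(x),\ x>0,\ z>0\},\\
\mathcal M&=\{(x,z)\mid Ax=b,\ \nabla f(x)-z\in\operatorname{range}A^T\}.
\end{aligned}$$

Let $S_P$ be the optimal set of (P), and let $S_D$ be the set of $z$-components of optimal solutions of (D). *Strict complementarity* means that $u+v>0$ for some $u\in S_P$ and $v\in S_D$. The gradient inequality for $f$ gives

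$$f(u)-f(x)\ge z^T(u-x)\qquad\text{whenever }(x,z)\in\mathcal M,\ Au=b. \tag{1}$$

Limits of interior trajectories have a long history. Adler and Monteiro [2] analyzed the affine scaling trajectories of linear programming by viewing them as barrier paths with an added linear term. For the logarithmic central path in the convex case, McLinden [3] obtained convergence from strict complementarity, Monteiro and Zhou [4] from analyticity, Graña Drummond and Svaiter [5] from a constant Hessian kernel, and McCormick and Witzgall [6] from weak analyticity. Iusem, Svaiter and da Cruz Neto [7] treated general barriers, including ones that stay finite on the boundary. Qian, Liao and Sun [1] studied three families of trajectories defined by ordinary differential equation (ODE) systems with exponents $\gamma_1,\gamma_2$. Related trajectories appear in [8].

This paper reproves the main result of [1], its Theorem 2.11, under the original hypotheses. The companion Theorems 3.3 and 4.6 follow as well. The only earlier proof we know is the one in [1]. Like that proof, ours integrates the equation for the products $x_i^{\gamma_1}z_i^{\gamma_2}$ and then identifies the cluster points. The orthogonality relations (7) and (9) below are also used in [1], and inequality (8) is of the monotonicity type familiar from [3]. The simplifications are these.

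- One first-order test (Lemma 2.5) identifies every primal and dual limit. It replaces the separate computations for the different cases in [1], including both arithmetic-geometric mean arguments.
- We find the dual limit first. The case $\gamma_1<\gamma_2$ and the strictly complementary case, which have different proofs in [1], then follow from the same inequality (11).
- Boundedness is proved without comparing $\gamma_1$ and $\gamma_2$. Global existence needs neither an explicit form of the primal-dual ODE system nor a potential function.

No result of [1] is assumed. Beyond elementary convexity, we use two textbook facts. First, a real analytic function on $R$ that is constant on $[0,1]$ is constant. Second, an initial value problem with a $C^1$ right-hand side on $(0,\infty)\times U$, with $U$ open, has a unique maximal solution on an interval $[t_0,\beta)$; if $\beta<\infty$, this solution lies in no compact subset of $U$.

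Throughout, $e$ is the all-ones vector, $X=\operatorname{diag}(x)$, $Z=\operatorname{diag}(z)$, and a dot denotes $d/dt$. We fix $t_0>0$ and $\gamma_1,\gamma_2>0$, and write

$$a=\gamma_1/\gamma_2 .$$

"Analytic" means real analytic on $R^n$. Negative powers of $0$, and $-\ln0$, are read as $+\infty$.

Section 2 contains the whole proof of the main theorem. Sections 3 and 4 apply it to the other two trajectories, and Section 5 concludes.

## 2. The weighted primal-dual path-following trajectory

Let $w>0$ satisfy $e^Tw=n$, let $\sigma\in[0,1)$, and put $\mu=e^TX^{\gamma_1}Z^{\gamma_2}e/n$. The ODE system of [1] is

$$\begin{cases}
-\nabla^2f(x)\dot x+A^T\dot y+\dot z=0,\\
A\dot x=0,\\
\gamma_1X^{\gamma_1-1}Z^{\gamma_2}\dot x+\gamma_2X^{\gamma_1}Z^{\gamma_2-1}\dot z=-X^{\gamma_1}Z^{\gamma_2}e+\sigma\mu w,\\
(x,y,z)(t_0)=(x^0,y^0,z^0).
\end{cases} \tag{2}$$

The path-following trajectory has $\sigma>0$. We allow $\sigma=0$ for use in Section 3. In both sections we assume the following.

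**Assumption 1.** $(x^0,y^0,z^0)\in\mathcal F^0$.

### 2.1. Properties of the trajectory

**LEMMA 2.1.** *For $\delta,K>0$, the pairs $x,s\ge0$ satisfying*

$$x_i^{\gamma_1}s_i^{\gamma_2}\le K\quad(1\le i\le n),\qquad \delta e^T(x+s)\le x^Ts+K$$

*form a bounded set.*

*Proof.* If $\min(x_i,s_i)\le\delta/2$, then $x_is_i\le\frac\delta2(x_i+s_i)$. Otherwise the first condition bounds both $x_i$ and $s_i$, so $x_is_i\le K'$ for a constant $K'>0$. Summing over $i$ and using the second condition gives $\frac\delta2e^T(x+s)\le nK'+K$. $\square$

**THEOREM 2.2.** *System (2) has a unique solution on $[t_0,\infty)$. This solution is bounded and stays in $\mathcal F^0$. With $\omega=X^{\gamma_1}Z^{\gamma_2}e/\mu$, it satisfies*

$$\mu(t)=\mu(t_0)\exp(-(1-\sigma)(t-t_0)),\qquad \omega(t)=w+\exp(-\sigma(t-t_0))\,(\omega(t_0)-w). \tag{3}$$

*Proof.* For $x,z>0$, system (2) is a square linear system in $(\dot x,\dot y,\dot z)$. A solution $(\xi,\eta,\zeta)$ of the homogeneous system has $\zeta=-aX^{-1}Z\xi$ and

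$$0\le\xi^T\nabla^2f(x)\xi=\xi^T\zeta=-a\,\xi^TX^{-1}Z\xi .$$

Hence $\xi=\zeta=0$, and $\eta=0$ because $A$ has full row rank. So (2) defines a $C^1$ vector field on the open set $\{x>0,\ z>0\}$, and there is a unique maximal solution on some $[t_0,\beta)$.

The first two equations say that $A^Ty+z-\nabla f(x)$ and $Ax$ are constant, so the solution stays in $\mathcal F^0$. The third says that $\frac{d}{dt}(\mu\omega)=-\mu\omega+\sigma\mu w$. Averaging its components gives $\dot\mu=-(1-\sigma)\mu$, and then $\dot\omega=\sigma(w-\omega)$. This proves (3). In particular, $\omega(t)$ stays on the segment between the positive vectors $\omega(t_0)$ and $w$, and the products $x_i^{\gamma_1}z_i^{\gamma_2}$ are bounded.

Adding (1) at $(x,z)$ with $u=x^0$ to (1) at $(x^0,z^0)$ with $u=x$ gives

$$x^Tz^0+z^Tx^0\le x^Tz+(x^0)^Tz^0 .$$

By Lemma 2.1, $(x,z)$ is bounded, and hence so is $y=(AA^T)^{-1}A(\nabla f(x)-z)$.

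If $\beta<\infty$, then (3) keeps each product $x_i^{\gamma_1}z_i^{\gamma_2}$ away from zero. Both factors are bounded, so each stays away from zero. The solution then lies in a compact subset of $\{x>0,\ z>0\}$, which is impossible. $\square$

Only one feature of the solution is needed from now on.

**Definition.** A *barrier curve* is a bounded family $(x(t),z(t))\in\mathcal M$, $t\ge t_0$, with $x(t)>0$ and

$$z_i(t)=\varepsilon(t)\bigl(c_i(t)\,x_i(t)^{-a}+p_i\bigr)\qquad(1\le i\le n). \tag{4}$$

Here $p\in R^n$ is fixed, $\varepsilon(t)>0$ tends to $0$, and $c(t)>0$ tends to a vector $c>0$ as $t\to\infty$.

By Theorem 2.2, the solution of (2) gives a barrier curve with $\varepsilon=\mu^{1/\gamma_2}$, $c_i(t)=\omega_i(t)^{1/\gamma_2}$ and $p=0$. A nonzero $p$ occurs only in Section 4.

### 2.2. Optimality of the cluster points

**THEOREM 2.3.** *Let $(\bar x,\bar z)$ be a cluster point of a barrier curve as $t\to\infty$. Then $\bar x\in S_P$, $\bar z\in S_D$, and*

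$$S_D=\{v\ge0\mid(\bar x,v)\in\mathcal M,\ v^T\bar x=0\}. \tag{5}$$

*In particular, $S_D$ is convex.*

*Proof.* Let $T$ be the right-hand side of (5). By (4), $z_i-\varepsilon p_i>0$ and $x_i^a(z_i-\varepsilon p_i)=\varepsilon c_i(t)\to0$. Since $\mathcal M$ is closed, $\bar x\in\mathcal P^+$ and $\bar z\in T$.

If $(x',y,v)$ is feasible for (D) and $Au=b$, then

$$L(x',y,v)=f(x')+\nabla f(x')^T(u-x')-v^Tu\le f(u)-v^Tu, \tag{6}$$

with equality when $u=x'$. Thus $L(x',y,v)\le f(u)$ for all $u\in\mathcal P^+$, while each $v\in T$ belongs to a feasible triple $(\bar x,y,v)$ of value $f(\bar x)$. As $T\neq\emptyset$, both problems have optimal value $f(\bar x)$, and $T\subseteq S_D$.

Conversely, let $v\in S_D$. By (6), $f(\bar x)\le f(u)-v^Tu$ whenever $Au=b$. Taking $u=\bar x$ gives $v^T\bar x=0$. So $\bar x$ minimizes $f(u)-v^Tu$ subject to $Au=b$, and therefore $(\bar x,v)\in\mathcal M$. $\square$

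### 2.3. Convergence of the trajectory

**LEMMA 2.4.** *Let $(\bar x,\bar z)$ be as in Theorem 2.3. For all $(x,z)\in\mathcal M$, $u\in S_P$ and $v\in S_D$,*

$$x^T(v-\bar z)=0, \tag{7}$$

$$z^T(u-x)\le-\bar z^Tx, \tag{8}$$

*and, if $f$ is analytic,*

$$z^T(u-\bar x)=0. \tag{9}$$

*Proof.* By (5), $v-\bar z$ is orthogonal to $\bar x$. It lies in $\operatorname{range}A^T$, so it is also orthogonal to $x-\bar x$. This gives (7).

Two applications of (1) give (8):

$$z^T(u-x)\le f(u)-f(x)=f(\bar x)-f(x)\le\bar z^T(\bar x-x)=-\bar z^Tx .$$

The function $\lambda\mapsto f(\bar x+\lambda(u-\bar x))$ is constant on $[0,1]$, and hence on $R$ if $f$ is analytic. Then (1) gives $f(\bar x)-f(x)\ge z^T(\bar x-x)+\lambda z^T(u-\bar x)$ for every real $\lambda$, which forces (9). $\square$

For a nonempty convex set $S$ of nonnegative vectors, let

$$J(S)=\{i\mid u_i>0\text{ for some }u\in S\}.$$

By averaging, some point of $S$ is positive on all of $J(S)$. Thus $J(S)$ is the support of any point of $S$ with the largest number of positive components, which is how [1] describes it. Put $B=J(S_P)$ and $N=J(S_D)$.

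Following [1], a point is the *analytic center* of $S$ for a function $G$ if it is the unique minimizer of $G$ on $S$. For $\alpha>0$ and $s\ge0$, define

$$\phi_\alpha(s)=\frac{s^{1-\alpha}}{\alpha-1}\quad(\alpha\ne1),\qquad\phi_1(s)=-\ln s .$$

For every $\alpha$, this function is strictly convex where it is finite, and $\phi_\alpha'(s)=-s^{-\alpha}$ for $s>0$.

**LEMMA 2.5.** *Let $S$ be as above, $J=J(S)$ and $\bar u\in S$. Let $\alpha>0$, and let $c,p\in R^n$ with $c>0$. Suppose that $q^k,g^k\in R^n$ satisfy $q^k\to\bar u$, $g_i^k\to c_i\bar u_i^{-\alpha}+p_i\in(-\infty,+\infty]$ for $i\in J$, and*

$$\limsup_{k\to\infty}\ \sum_{i\in J}g_i^k(u_i-q_i^k)\le0\qquad\text{for every }u\in S. \tag{10}$$

*Then $\bar u_i>0$ for all $i\in J$, and $\bar u$ is the analytic center of $S$ for*

$$\Phi(u)=\sum_{i\in J}\bigl(c_i\phi_\alpha(u_i)-p_iu_i\bigr).$$

*Proof.* Use (10) with a point $u$ that is positive on $J$. A term with $\bar u_i=0$ would tend to $+\infty$, while the terms with $\bar u_i>0$ have finite limits. So $\bar u$ is positive on $J$.

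Now (10) says that $\nabla\Phi(\bar u)^T(u-\bar u)\ge0$ for every $u\in S$. Points of $S$ vanish outside $J$, so strict convexity gives $\Phi(u)>\Phi(\bar u)$ for $u\in S\setminus\{\bar u\}$. $\square$

The hypotheses of [1] for primal convergence amount to the following condition.

**Condition (C).** At least one of these holds:

(a) $\gamma_1<\gamma_2$;

(b) $\gamma_1=\gamma_2$ and strict complementarity holds;

(c) $f$ is analytic.

**THEOREM 2.6.** *Along any barrier curve, $z(t)$ converges to the analytic center of $S_D$ for*

$$\Phi_D(v)=\sum_{i\in N}c_i^{1/a}\phi_{1/a}(v_i).$$

*Under Condition (C), $x(t)$ converges to the analytic center of $S_P$ for*

$$\Phi_P(u)=\sum_{i\in B}\bigl(c_i\phi_a(u_i)-p_iu_i\bigr).$$

*Proof.* The curve is bounded, so it suffices to identify an arbitrary cluster point $(\bar x,\bar z)$. By Theorem 2.3 it lies in $S_P\times S_D$. Choose $t_k\to\infty$ along which $(x,z)\to(\bar x,\bar z)$. We evaluate everything at $t=t_k$ and omit $k$.

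*The dual limit.* Take $g=x/\varepsilon^{1/a}$ and $q=\bar z$. By (4),

$$g_i=c_i(t)^{1/a}(z_i-\varepsilon p_i)^{-1/a}\to c_i^{1/a}\bar z_i^{-1/a}.$$

For $S=S_D$, the sum in (10) is zero by (7). Apply Lemma 2.5 with exponent $1/a$, weights $c_i^{1/a}$ and no linear term. It shows that $\bar z$ is the stated center and that $\bar z_i>0$ for $i\in N$.

*The primal limit.* Take $g=z/\varepsilon$, so that $g_i\to c_i\bar x_i^{-a}+p_i$. By Lemma 2.5, it remains to check (10) for $S=S_P$.

In case (c), take $q=\bar x$. The sum is zero by (9).

In cases (a) and (b), take $q=x$. Every $u\in S_P$ vanishes outside $B$, and $x_i\bar z_i\ge0$ for all $i$. Hence (8) gives

$$\sum_{i\in B}g_i(u_i-x_i)\le\sum_{i\notin B}\frac{x_i(z_i-\bar z_i)}{\varepsilon}. \tag{11}$$

Fix $i\notin B$. Then $x_i\to0$, and $x_iz_i/\varepsilon=c_i(t)x_i^{1-a}+p_ix_i$ by (4).

- In case (a), the $i$th term on the right is at most $x_iz_i/\varepsilon$, which tends to $0$ because $a<1$.
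- In case (b), strict complementarity gives $i\in N$, so $z_i\to\bar z_i>0$. For large $k$ the $i$th term equals $(c_i(t)+p_ix_i)(1-\bar z_i/z_i)$, which tends to $0$.

So (10) holds in every case. $\square$

The main theorem is a special case.

**THEOREM 2.7** (Qian, Liao and Sun [1, Theorem 2.11]). *Let Assumption 1 hold, let $\sigma\in(0,1)$, and let $(x(t),y(t),z(t))$ solve (2). Write $\mu_0=\mu(t_0)$.*

*(i) For every $i$,*

$$x_i(t)^{\gamma_1}z_i(t)^{\gamma_2}-w_i\mu(t)=\frac{(x_i^0)^{\gamma_1}(z_i^0)^{\gamma_2}-w_i\mu_0}{\mu_0}\,\exp(-\sigma(t-t_0))\,\mu(t).$$

*(ii) Under Condition (C), $x(t)$ converges to the analytic center of $S_P$ for the function $G_P$ below.*

*(iii) For all $\gamma_1,\gamma_2>0$, $z(t)$ converges to the analytic center of $S_D$ for the function $G_D$ below.*

| | $G_P(u)$ | $G_D(v)$ |
|---|---|---|
| $\gamma_1<\gamma_2$ | $-\sum_{i\in B}w_i^{1/\gamma_2}u_i^{1-\gamma_1/\gamma_2}$ | $\sum_{i\in N}w_i^{1/\gamma_1}v_i^{1-\gamma_2/\gamma_1}$ |
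| $\gamma_1=\gamma_2$ | $-\prod_{i\in B}u_i^{\,w_i^{1/\gamma_1}}$ | $-\prod_{i\in N}v_i^{\,w_i^{1/\gamma_1}}$ |
| $\gamma_1>\gamma_2$ | $\sum_{i\in B}w_i^{1/\gamma_2}u_i^{1-\gamma_1/\gamma_2}$ | $-\sum_{i\in N}w_i^{1/\gamma_1}v_i^{1-\gamma_2/\gamma_1}$ |

*Proof.* Part (i) is the second formula in (3), multiplied by $\mu$. Since $\sigma>0$, we have $\omega(t)\to w$. So Theorem 2.6 applies with $c_i=w_i^{1/\gamma_2}$, $c_i^{1/a}=w_i^{1/\gamma_1}$ and $p=0$.

In the first and last rows, $G_P$ and $G_D$ are positive multiples of $\Phi_P$ and $\Phi_D$. In the middle row, they are $-\exp(-\Phi_P)$ and $-\exp(-\Phi_D)$. The minimizers are therefore the same. $\square$

## 3. The extended primal-dual affine scaling trajectory

This trajectory is the solution of (2) with $\sigma=0$. Theorems 2.2 and 2.3 already give its existence, its boundedness and the optimality of its cluster points.

**THEOREM 3.1** ([1, Theorem 3.3]). *Let Assumption 1 hold, let $\sigma=0$, and put $\omega_i^0=(x_i^0)^{\gamma_1}(z_i^0)^{\gamma_2}/\mu(t_0)$. Then $x_i(t)^{\gamma_1}z_i(t)^{\gamma_2}=\omega_i^0\mu(t)$ for every $i$. Parts (ii) and (iii) of Theorem 2.7 hold with $\omega^0$ in place of $w$.*

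*Proof.* By (3), $\omega(t)\equiv\omega^0$. Apply Theorem 2.6 with $c_i=(\omega_i^0)^{1/\gamma_2}$ and $p=0$, and pass from $\Phi_P,\Phi_D$ to $G_P,G_D$ as above. $\square$

## 4. The weighted central path family

Let $w>0$ be arbitrary, and put

$$c_i=w_i^{1/\gamma_2},\qquad D=\operatorname{diag}\bigl(x_i^{1+a}/c_i\bigr)^{1/2},\qquad Q=D\bigl[I-DA^T(AD^2A^T)^{-1}AD\bigr]D .$$

The third ODE system of [1] is

$$\dot x=-\bigl[aI+tQ\nabla^2f(x)\bigr]^{-1}Q\nabla f(x),\qquad x(t_0)=x^0. \tag{12}$$

Here Assumption 1 is replaced, as in [1], by the following.

**Assumption 2.** $Ax^0=b$, $x^0>0$, and $S_P$ is nonempty and bounded.

We use the auxiliary dual curve of [1], which is modelled on [2]. Choose any $y^0\in R^m$ and set

$$z^0=\nabla f(x^0)-A^Ty^0,\qquad p=t_0z^0-X(t_0)^{-a}c,\qquad z(t)=\frac{X(t)^{-a}c+p}{t}. \tag{13}$$

### 4.1. Properties of the family

**THEOREM 4.1.** *Under Assumption 2, system (12) has a unique solution on $[t_0,\infty)$, and $(x(t),z(t))$ is a barrier curve with $\varepsilon=1/t$ and $c(t)\equiv c$.*

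*Proof. Local existence.* The bracket in the definition of $Q$ is an orthogonal projector. So $Q$ is positive semidefinite, as is $H=\nabla^2f(x)$. If $ah+tQHh=0$, then $ah^THh+t(Hh)^TQ(Hh)=0$, which gives $Hh=0$ and then $h=0$. Thus (12) has a $C^1$ right-hand side for $t>0$, $x>0$, and a unique maximal solution on some $[t_0,\beta)$.

*Feasibility.* Rewrite (12) as $a\dot x=-Q\frac{d}{dt}(t\nabla f(x))$. Since $AQ=0$, we have $Ax(t)=b$. By (13), $\frac{d}{dt}(tz)=-aD^{-2}\dot x$, so

$$\frac{d}{dt}\bigl(t\nabla f(x)-tz\bigr)=(I-D^{-2}Q)\frac{d}{dt}\bigl(t\nabla f(x)\bigr)\in\operatorname{range}A^T .$$

As $(x^0,z^0)\in\mathcal M$, the pair $(x,z)$ stays in $\mathcal M$.

*Boundedness.* Put $s=z-p/t=X^{-a}c/t>0$ and $f_t(u)=f(u)-p^Tu/t$. We claim that, for some $\delta,K>0$,

$$f_t(u)\ge\delta e^Tu-K\qquad(u\in\mathcal P^+,\ t\ge t_0). \tag{14}$$

Since $f_t$ is a convex combination of $f_{t_0}$ and $f$, it suffices to prove such a bound for these two functions. For $f_{t_0}$, inequality (1) gives $f_{t_0}(u)\ge f_{t_0}(x^0)+s(t_0)^T(u-x^0)$, and $s(t_0)>0$.

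For $f$, fix $u^*\in S_P$ and an open ball of radius $\rho$ about $u^*$ that contains $S_P$. By compactness, there is $\eta>0$ such that $f\ge f(u^*)+\eta$ at all points of $\mathcal P^+$ on the boundary of this ball. Convexity then gives $f(u)\ge f(u^*)+\eta(\|u-u^*\|/\rho-1)$ on $\mathcal P^+$. This proves (14).

By (1), $f_t(x^0)\ge f_t(x)+s^T(x^0-x)$. With (14), this yields

$$\delta e^Tx+s^Tx^0\le x^Ts+K+f_t(x^0).$$

Both $f_t(x^0)$ and $x_i^{\gamma_1}s_i^{\gamma_2}=w_it^{-\gamma_2}$ are bounded for $t\ge t_0$. Lemma 2.1 therefore bounds $(x,s)$, and hence $z$.

If $\beta<\infty$, then $x_i^a=c_i/(ts_i)$ also stays away from zero, contradicting maximality. So $\beta=\infty$, and (13) has the form (4). $\square$

### 4.2. Optimality and convergence

**THEOREM 4.2** ([1, Theorems 4.5 and 4.6]). *Under Assumption 2, every cluster point of $(x(t),z(t))$ lies in $S_P\times S_D$.*

*(i) Under Condition (C), $x(t)$ converges to the analytic center of $S_P$ for $\sum_{i\in B}w_i^{1/\gamma_2}\phi_a(u_i)-p^Tu$.*

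*(ii) For all $\gamma_1,\gamma_2>0$, $z(t)$ converges to the analytic center of $S_D$ for the function $G_D$ of Theorem 2.7.*

*Proof.* By Theorem 4.1, Theorems 2.3 and 2.6 apply. The function in (i) equals $\Phi_P$ on $S_P$, and $G_D$ has the same minimizers as $\Phi_D$. $\square$

## 5. Conclusions

Under their respective assumptions, the three trajectories of [1] are bounded curves in $\mathcal M$ that satisfy (4). Their limits are all identified by the first-order condition (10). For the dual variable, and for the primal variable when $f$ is analytic, the sum in (10) is exactly zero. In the two other primal cases it is controlled by the single inequality (11).
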